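# Optimal Rates for Unit-Level Treatment-Effect Estimation with Unknown Propensities

Claude

*Autonomous unpublished manuscript*

**Abstract.** A panel experiment randomizes each of $n$ units at each of $m$ times, and one would like to know the average effect of the treatment on each unit. When the propensities are unrecorded and vary over time, a natural approach is to complete the low-rank matrices of potential outcomes row by row. Row-wise bounds cannot certify an error below $n^{-1/2}$, however long the experiment runs. We determine the optimal error. Under overlap, and up to factors polynomial in the rank, the incoherence and $\log(n+m)$, it is

$$\frac1{\sqrt m}+\eta\cdot\max_k\min\Big\{\frac{\sigma_k}{\sqrt{nm}},\frac1{\sigma_k}\Big\},$$

where $\eta$ measures how much the unit's propensities vary and the $\sigma_k$ are the singular values of the signal. The worst case is $m^{-1/2}+\eta(nm)^{-1/4}$. With strong factors, polylogarithmically many units suffice for the rate $m^{-1/2}$ of an analyst who knows the propensities. A single polynomial-time estimator attains the bound without knowing $\eta$ or the spectrum, under heteroskedastic noise and unit-wise adaptive assignment.

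## 1 Introduction

Many experiments treat the same unit repeatedly. A mobile-health trial may enrol a few dozen people and randomize each of them hundreds of times [KHS+15]. Such a design could reveal whether a treatment works for a particular person. Let $A(0),A(1)\in\mathbb R^{n\times m}$ be the mean potential outcomes and let $M=A(1)-A(0)$. The effect on unit $i$ over a set of times $S$ is

$$\mathrm{Avg}_i(S)=\frac1{|S|}\sum_{j\in S}M_{ij}.$$

If the treatment probabilities $p_{ij}$ are known, inverse-propensity weighting estimates this to within $\tilde O(|S|^{-1/2})$. If they are unknown, the unit's treated times may differ systematically from its untreated times. Information must then be borrowed from other units.

**Matrix completion.** Following Athey et al. [ABD+21], one borrows information by assuming that each $A(a)$ has low rank. Mehrotra, Tran, Vu and Zampetakis [MTVZ26] posed the problem of estimating $\mathrm{Avg}_i(S)$ in this model with unknown, nonuniform propensities. They measure nonuniformity by

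$$P(a)_{ij}=p_{ij}(a)/\bar p_i(a)-1,$$

where $p_{ij}(a)$ is the probability of action $a$ and $\bar p_i(a)$ is its average over time. For $m\ge n$ they state a normalized row-wise error of $\tilde O(n^{-1/2}+\max_a\|P(a)\|_{\rm op}/\sqrt{nm})$ for a row-scaled SVD. Cauchy–Schwarz transfers this to $\mathrm{Avg}_i(S)$ when $|S|=\Omega(m)$. Their open questions include the right dependence on nonuniformity, weaker signal conditions, and adaptive assignment.

**Limitations of prior guarantees.** There are two obstacles.

- Row-wise error does not improve with the length of the experiment. If $A(1)=\mathbf 1v^\top$, each $v_j$ is measured at most $n$ times, so the row-wise error is of order $n^{-1/2}$ for every $m$.
- Row scaling does not remove confounding over time. Remark A.1 gives an example satisfying the assumptions of [MTVZ26] on which their estimator has constant error. Their nonuniformity term therefore cannot hold as stated.

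> **Question.** *How accurately can a single unit's average effect be estimated when the propensities are unknown? When is this as accurate as knowing them?*

### 1.1 Our contributions

We answer both questions. Define

$$\eta_i=\max_a\frac{\|P(a)_i\|_2}{\sqrt m},\qquad \psi=\max_\sigma\min\Big\{\frac{\sigma}{\sqrt{nm}},\frac1\sigma\Big\}\le(nm)^{-1/4},\tag{1.1}$$

where $\sigma$ ranges over the nonzero singular values of the two low-rank signals. Thus $\eta_i$ is the coefficient of variation of unit $i$'s own propensities.

**Theorem 1.1 (Main result, informal).** *Suppose that outcomes are bounded, propensities are bounded away from $0$ and $1$, and each $A(a)$ has bounded rank and incoherent left singular vectors. Suppose $\min\{n,m\}\ge\mathrm{polylog}(n+m)$. A polynomial-time algorithm estimates every $\mathrm{Avg}_i([m])$ with error*

$$\tilde O\big(m^{-1/2}+\eta_i\psi\big).$$

*No estimator does better, up to logarithms, even if it is told the orders of $\eta_i$ and of all singular values.*

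For $m\ge n$ this gives the following rates.

| Setting | Optimal error |
|---|---|
| Known propensities | $m^{-1/2}$ |
| Unknown, $\eta_i\le(n/m)^{1/4}$, any spectrum | $m^{-1/2}$ |
| Unknown, no singular value between $\sqrt n$ and $\sqrt m$ | $m^{-1/2}$ |
| Unknown, worst case | $(nm)^{-1/4}$ |

So unrecorded propensities are costly only when some factor has strength between $\sqrt n/\eta_i$ and $\eta_i\sqrt m$. A weaker factor causes negligible confounding, and a stronger one can be learned from the other units. We also show that the lower bound on $n$ cannot be dropped (Proposition 3.6).

**Technical Novelty (also see Section 4).** An imputed entry necessarily has error of order $n^{-1/2}$. We construct imputations in which almost all of this error is noise that averages out over time. Their bias is only $\tilde O(m^{-1/2}+\psi)$.

This requires learning factors far below the noise level $\sqrt m$. Under uniform sampling one does this with the Gram matrix of the rows. Under unknown propensities the expected Gram matrix need not be low-rank, even off its diagonal. We show that two variance-corrected moment matrices still capture a fixed fraction of whatever signal remains unexplained. We then boost this weak guarantee to an optimal one.

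### 1.2 Additional Related Works

**Causal panels.** The closest work besides [MTVZ26] is that of Abadie, Agarwal, Dwivedi and Shah [AADS24], who study the transpose of our estimand. Their error is $m^{-1/2}$ plus the product of the row-wise errors for outcomes and propensities. Without a model for the propensities, that product is of order $\eta_in^{-1/2}$ for $m\geq n$. We replace $n^{-1/2}$ by $\psi$.

Other results need a fully observed block [BN21, ADSS23] or time-invariant propensities [CKL24]. Dwivedi et al. [DTT+22] obtain entrywise rates of order $m^{-1/4}+n^{-1/2}$ for finitely many unit types. They allow policies that pool data across units, which we do not. Robustness to weak factors is studied in [AWZ22] for a common regression coefficient, and in [Ale26] given a bound on the imputation error.

**Subspace estimation.** The scale $(nm)^{1/4}$ is the known threshold for estimating the column space of a wide matrix under full or uniform sampling [CZ18, CLC+21]; see also [ZCW22]. Heterogeneous missingness that is independent of the signal is treated in [ZWS22]. Semi-random completion [CG18, KLL+24] allows arbitrary propensities above a floor, but it targets the whole matrix.

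**Ideas we borrow.** The variance correction is due to Hartley, Rao and Kiefer [HRK69]; see also [CJN18]. Reducing a residual geometrically while discarding a few rows, then recovering rows by regression, appears in [KLL+23]. Our trimming step is a form of outlier removal [DV04]. The last two steps of the estimator are an errors-in-variables regression, as in [LW12], and a doubly robust correction [RRZ94].

## 2 Preliminaries

**Notation.** We write $B_i$ and $B_{\cdot j}$ for the rows and columns of a matrix $B$, both viewed as vectors. The symbol $\|\cdot\|$ is the Euclidean or operator norm, $\|B\|_{2,\infty}=\max_i\|B_i\|$, and $\circ$ is the entrywise product. For $J\subseteq[n]$, $B^J$ is $B$ with the rows outside $J$ set to zero.

**Assignment and Observed Data.** We observe treatments $D_{ij}\in\{0,1\}$ and outcomes $Y_{ij}$. The data of unit $i$ are adapted to a filtration $(\mathcal F_{ij})_{0\le j\le m}$, and the $n$ filtrations are independent. We set $p_{ij}(a)=\Pr(D_{ij}=a\mid\mathcal F_{i,j-1})$ and assume

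$$\mathbb E[Y_{ij}\mid\mathcal F_{i,j-1},D_{ij}=a]=A_{ij}(a)$$

for deterministic matrices $A(a)$. Write $D_{ij}(a)=\mathbf 1\{D_{ij}=a\}$ and $E_{ij}=Y_{ij}-A_{ij}(D_{ij})$.

A unit's propensities may depend arbitrarily on the matrices $A(a)$ and on its own past. The noise variances are unknown and may differ across entries. The independent design of [MTVZ26] is a special case.

## 3 Our Main Results

**Assumption 3.1.** Fix $r,\mu\ge1$, $p\in(0,1/2]$ and $\zeta\in[0,1]$. For each $a\in\{0,1\}$:

1. **(Boundedness and overlap)** $|Y_{ij}|\le1$ and $p_{ij}(a)\ge p$.
2. **(Approximate low rank)** $A(a)=L(a)+Z(a)$, where $\operatorname{rank}L(a)\le r$ and $\|Z(a)\|_{2,\infty}\le\zeta\sqrt m$.
3. **(Row incoherence)** The matrix $U(a)$ of left singular vectors of $L(a)$ satisfies $\sqrt n\|U(a)\|_{2,\infty}\le\mu$.

Compared with [MTVZ26], we add overlap and measure the approximation error row-wise. We drop column incoherence and the signal-to-noise condition. The quantity $\psi$ in (1.1) refers to $L(0)$ and $L(1)$, and is zero if both vanish.

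Put $\Lambda=(r\mu/p)\log(n+m+2)$. From now on, $x\lesssim y$ and $x=\tilde O(y)$ mean $|x|\le\Lambda^{O(1)}y$, with an absolute exponent.

**Column-wise regressions.** Fix a target unit $i$ and an action $a$. A *frame* consists of a donor set $J\subseteq[n]\setminus\{i\}$ and a matrix $W\in\mathbb R^{n\times d}$ with orthonormal columns supported on $J$. We allow $d=0$.

Let $O_j$ be the diagonal indicator of $\{k\in J:D_{kj}=a\}$. Call time $j$ *good* if $W^\top O_jW\succeq(p/2)I$. For good $j$ define

$$F_j=O_jW(W^\top O_jW)^{-1},\qquad R_j=O_j-F_jW^\top O_j,\qquad y_j=O_jY_{\cdot j}.$$

Thus $F_j^\top y_j$ and $R_jy_j$ are the coefficients and residuals from regressing column $j$ on $W$. To remove the noise variances, define

$$\mathcal D_j(B)=\mathrm{Diag}\big((R_j\circ R_j)^{-1}\mathrm{diag}(R_jBR_j)\big),\qquad\Theta_j=y_jy_j^\top-\mathcal D_j(y_jy_j^\top).$$

The inverse is taken on the support of $O_j$, and it exists by Lemma 4.1. At bad times, all these objects are zero. With $\omega_j=D_{ij}(a)$ and $\Omega=\mathrm{Diag}(\omega)$, set

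$$G=\sum_jR_j\Theta_jR_j,\quad H=\sum_jR_j\Theta_jF_j,\quad\Gamma=\sum_jF_j^\top\Theta_jF_j,\quad\Gamma_\Omega=\sum_j\omega_jF_j^\top\Theta_jF_j.$$

**Parameters.** Let

$$\gamma=\frac p{4r},\quad\epsilon=\frac{\gamma^2}{30},\quad k_*=\lceil\epsilon^{-2}\rceil,\quad\ell=\lceil\log_2(8nm)\rceil,\quad t_*=k_*\ell,\quad d_*=t_*k_*(\ell+2),$$

$$\alpha=\frac{48\mu^2t_*d_*\ell}n,\qquad\nu=(nm)^{-3},\qquad\lambda_0=n+\sqrt{nm}+nm\zeta^2,\qquad\lambda_*=\Lambda^{C_0}\lambda_0,$$

where $C_0$ is a large absolute constant. Note that $t_*,d_*,\alpha n\lesssim1$.

> **Algorithm 1 (Boosted factor regression for unit $i$ and action $a$).**
>
> **Input:** $Y$, $D$, and the bounds $r,\mu,p,\zeta$.
>
> 1. Start with $J=[n]\setminus\{i\}$ and $W$ empty.
> 2. Repeat $t_*$ times:
>    - **Grow.** Consider $G$ and the matrices $H(\Gamma+\lambda I)^{-1/2}$ for those $\lambda\in\{1,2,4,\dots,2^\ell\}$ with $\Gamma+\lambda I\succ0$. Take the top $k_*$ left singular vectors of each, or fewer if its rank is smaller. Let $W^+$ be an orthonormal basis for the span of these vectors and $W$.
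>    - **Trim.** Round the entries of $W^+$ toward zero to multiples of $\nu$, giving $V$. While some $k\in J$ has $V_k^\top(\nu^2I+V^\top V)^{-1}V_k>\alpha/2$, remove $k$ from $J$ and set $V_k=0$. Let $W$ consist of the left singular vectors of $V$ with singular value at least $\nu$, chosen by a fixed rule.
> 3. For the final frame, let $\hat X$ have columns $F_j^\top y_j$. Set $\hat\beta=(\Gamma_\Omega+\lambda_*I)^{-1}\hat X\Omega Y_i$ and $\hat A_i(a)=\hat X^\top\hat\beta$.
> 4. Return
> $$\hat\theta_i(a)=\frac1m\sum_j\hat A_{ij}(a)+\frac{\sum_j\omega_j(Y_{ij}-\hat A_{ij}(a))}{\sum_j\omega_j}.$$

If step 3 or 4 is undefined, return zero. Our estimate of $\mathrm{Avg}_i([m])$ is $\hat\theta_i(1)-\hat\theta_i(0)$.

**Running time.** The algorithm performs polynomially many matrix products, inversions and SVDs.

**Main Result.** Let $\theta_i(a)=m^{-1}\sum_jA_{ij}(a)$.

**Theorem 3.2 (Upper bound).** *There are absolute constants $C_0,C$ with the following property. Suppose Assumption 3.1 holds and $\min\{n,m\}\ge\Lambda^C$. With probability at least $1-(n+m)^{-10}$, for all $i$ and $a$,*

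$$|\hat\theta_i(a)-\theta_i(a)|\lesssim m^{-1/2}+\eta_i(\psi+\zeta).\tag{3.1}$$

*More precisely,*

$$\Big|\hat\theta_i(a)-\theta_i(a)-\frac{\sum_jD_{ij}(a)E_{ij}}{\sum_jD_{ij}(a)}\Big|\lesssim(\eta_i+m^{-1/2})(m^{-1/2}+\psi+\zeta)+(nm)^{-1/2}.\tag{3.2}$$

*On the same event, $m^{-1/2}\|\hat A(a)-A(a)\|_{2,\infty}\lesssim n^{-1/2}+m^{-1/2}+\zeta$.*

The last assertion is the row-wise guarantee sought in [MTVZ26], for every design with overlap and with no term in $P(a)$.

For the lower bound, fix $\sigma_1\ge\dots\ge\sigma_r>0$ and $\eta\in[0,1/2]$. Let $\mathcal P(\sigma,\eta)$ be the class of experiments in which:

- $A(0)=0$, and $A(1)$ has rank $r$ with $k$th singular value in $[\sigma_k/2,\sigma_k]$;
- the left and right singular vectors of $A(1)$ have incoherence at most $2\sqrt r$;
- potential outcomes are independent signs, independent of $D$;
- propensities are deterministic, lie in $[1/4,3/4]$, equal $1/2$ outside row 1, and satisfy $\eta_1\le\eta$.

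**Theorem 3.3 (Lower bound).** *Let $n\ge2r$ and $\sqrt n\le\sigma_1\le\sqrt{nm}/(4r)$. For every estimator of $\mathrm{Avg}_1([m])$, there is an experiment in $\mathcal P(\sigma,\eta)$ on which, with probability at least $1/3$, its error is at least*

$$\frac cr\Big(m^{-1/2}+\eta\max_k\min\Big\{\frac{\sigma_k}{\sqrt{nm}},\frac1{\sigma_k}\Big\}\Big).$$

*Here $c>0$ is an absolute constant.*

The signal-to-noise condition of [MTVZ26] constrains only $\sigma_1$, so it does not exclude the hardest case $\sigma_2=(nm)^{1/4}$.

**Special Case I (No intermediate factors).** Here $\psi\le m^{-1/2}$, which gives the following.

**Corollary 3.4.** *In Theorem 3.2, suppose that $\zeta=0$ and every singular value is at most $\sqrt n$ or at least $\sqrt m$. Then every $\mathrm{Avg}_i([m])$ is estimated with error $\tilde O(m^{-1/2})$.*

**Special Case II (Subsets of times).** When $\zeta=0$, restricting to a fixed set of columns preserves the model and Assumption 3.1. Let $\eta_i(S)$ be the value of $\eta_i$ for the columns in $S$.

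**Corollary 3.5.** *In Theorem 3.2, suppose $\zeta=0$ and fix $S$ with $|S|\ge\Lambda^C$. With probability at least $1-(n+|S|)^{-10}$, Algorithm 1 applied to the columns in $S$ estimates every $\mathrm{Avg}_i(S)$ with error*

$$\tilde O\big(|S|^{-1/2}+\eta_i(S)(n|S|)^{-1/4}\big).$$

Finally, Corollary 3.4 fails if $n$ is a small multiple of $\log m$.

**Proposition 3.6 (Logarithmically many units are needed).** *Let $m\ge32\cdot9^n$. Consider noiseless experiments with $A(0)=0$, $A(1)=\mathbf 1v^\top$, $v\in\{\pm1\}^m$ and propensities in $\{1/4,3/4\}$. On one of them, any given estimator of $\mathrm{Avg}_1([m])$ errs by at least $3^{-n}/2$ with probability at least $1/3$.*

## 4 Technical Overview

This section proves Theorem 3.2 from a subspace guarantee and three lemmas, which are proved in Appendices B and C. The lower bounds are proved in Appendix D.

Fix $i$ and $a$, and omit $a$ from the notation. "With high probability" means with probability at least $1-(n+m)^{-13}$, which allows a union bound over $i$, $a$ and the events below. We choose $C$ last, so $n$ and $m$ exceed any fixed power of $\Lambda$ that we need.

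**Notation and basic observations.** Let $\sigma_k$ be the singular values of $L$, and put

$$\tau=\sqrt{nm}\,(m^{-1/2}+\psi+\zeta).$$

Then

$$n\le\tau^2\le3\lambda_0,\qquad\|Z\|_F\le\tau,\qquad\sigma_k>\tau\ \Longrightarrow\ \lambda_0\le3\sigma_k\tau.\tag{4.1}$$

For the implication, use $\min\{\sigma_k,\sqrt{nm}/\sigma_k\}\le\tau$, together with $n\le\tau^2$ and $nm\zeta^2\le\tau^2$.

For a frame, define the unexplained signal $\Delta=(I-WW^\top)A^J$ and its size $\delta=\|\Delta\|_F$. Let $e_j=O_jE_{\cdot j}$. Define matrices $B,X,N,\Xi$ with $j$th columns

$$b_j=R_jA_{\cdot j},\qquad X_{\cdot j}=F_j^\top A_{\cdot j},\qquad N_{\cdot j}=R_je_j,\qquad\Xi_{\cdot j}=F_j^\top e_j.$$

Thus $\hat X=X+\Xi$. Since $R_j$ is an orthogonal projection with $R_jW=0$, we have $b_j=R_j\Delta_{\cdot j}$ and $\|B\|_F\le\delta$. The matrix $T_j=[R_j\ \ F_j]$ satisfies $\|T_j\|^2\le2/p$.

Let $\mathcal W$ be the set of all frames that Algorithm 1 can reach on any data.

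**Lemma 4.1 (Frames).** *We have $\log|\mathcal W|\lesssim n$. After a Trim step, $\delta\le\|(I-W^+W^{+\top})A^J\|_F+1/n$, where $J$ is the donor set before trimming. Every frame in $\mathcal W$ satisfies:*

1. *$d\le d_*$, $\|W\|_{2,\infty}^2\le\alpha$, and $(U^J)^\top U^J\succeq I/2$.*
2. *The map $\mathcal D_j$ fixes diagonal matrices on the support of $O_j$ and at most doubles Frobenius norms. The absolute values of the entries of $\mathcal D_j(b_jb_j^\top)$ sum to at most $2\|b_j\|^2$.*

Part 1 has a useful consequence. Given a vector $q$, put $w=U^J((U^J)^\top U^J)^{-1}q$ and $c=W^\top w$. Then $w^\top L^J=q^\top U^\top L$, so

$$\|c\|\le\sqrt2\|q\|,\qquad\|X^\top c-L^\top Uq\|\le\sqrt2\|q\|\,\|WX-L^J\|.\tag{4.2}$$

For $\Omega'\in\{I,\Omega\}$, expanding $y_j=O_jA_{\cdot j}+e_j$ gives

$$\sum_j\Omega'_{jj}T_j^\top\Theta_jT_j=\binom BX\Omega'\binom BX^{\!\top}+\binom BX\Omega'\binom N\Xi^{\!\top}+\binom N\Xi\Omega'\binom BX^{\!\top}+Q-K,\tag{4.3}$$

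where

$$Q=\sum_j\Omega'_{jj}T_j^\top\big[e_je_j^\top-\mathcal D_j(e_je_j^\top+2b_je_j^\top)\big]T_j,\qquad K=\sum_j\Omega'_{jj}T_j^\top\mathcal D_j(b_jb_j^\top)T_j.$$

The matrices $G,H,\Gamma,\Gamma_\Omega$ are blocks of (4.3). The rows of $F_j$ have norm at most $2\sqrt\alpha/p\lesssim n^{-1/2}$. By Lemma 4.1(2), the blocks of $K$ therefore satisfy

$$\|K_{11}\|_F\le2\delta^2,\qquad\|K_{12}\|\lesssim\delta^2/\sqrt n,\qquad\|K_{22}\|\lesssim\delta^2/n.\tag{4.4}$$

**Lemma 4.2 (Donor noise).** *Let $\Phi$ be the matrix whose rows are those of $B$ and $X$, together with $A_i$ and $P_i/\|P_i\|$ (zero if $P_i=0$). With high probability, for all frames in $\mathcal W$, both choices of $\Omega'$, and all $u$,*

$$\Big\|\binom N\Xi\Omega'\Phi^\top u\Big\|\lesssim\sqrt n\,(\|\Phi^\top u\|+\|u\|),\qquad\|Q\|\lesssim\lambda_0+\sqrt n\,\delta,\qquad\|\Xi\|_F^2\lesssim m+n.$$

**Lemma 4.3 (Target noise).** *Put $\xi=\Omega E_i$ and $\pi=(p_{ij})_j$. For the final frame, let $\mathcal V\subseteq\mathbb R^m$ be spanned by $\mathbf 1$, $A_i$, the rows of $X$ and $\hat X$, and the entrywise products of two rows of $X$. With high probability, for all $z\in\mathcal V$ and $c\in\mathbb R^d$,*

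$$|\langle z,\xi\rangle|+|\langle z,\omega-\pi\rangle|\lesssim\|z\|,\qquad\|\Omega X^\top c\|^2\ge\tfrac p2\|X^\top c\|^2-\tilde O(n)\|c\|^2.$$

The main technical result is that the final frame explains nearly all of the signal.

**Theorem 4.4 (Subspace guarantee).** *With high probability, the final frame satisfies $\delta\lesssim\tau$ and $\|WX-L^J\|_F\lesssim\tau$.*

**Our approach.** We work with the final frame, on the events above. The imputation error is $\hat A_i-A_i=f+\Xi^\top\hat\beta$, where $f=X^\top\hat\beta-A_i$ is the part that need not average out. We show that $\|\hat\beta\|\lesssim n^{-1/2}$ and $\|f\|\lesssim\tau/\sqrt n$.

**Step 1 (The normal equations).** By (4.1), (4.3) and (4.4),

$$\Gamma_\Omega=X\Omega X^\top+X\Omega\Xi^\top+\Xi\Omega X^\top+Q',\qquad\|Q'\|\lesssim\lambda_0.$$

Lemmas 4.2 and 4.3 and the AM–GM inequality give $\Gamma_\Omega\succeq-\tilde O(\lambda_0)I$. So $\hat\beta$ is well defined when $C_0$ is large. Since $\Omega Y_i=\Omega A_i+\xi$, its defining equation reads

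$$X\Omega f+\lambda_*\hat\beta=\hat X\xi-\Xi\Omega f-X\Omega\Xi^\top\hat\beta-Q'\hat\beta.$$

Pair this with any $c$ and apply the two lemmas. Using $\sqrt{m+n}\le\lambda_0/\sqrt n$, we get

$$\big|\langle X^\top c,\Omega f\rangle+\lambda_*\langle c,\hat\beta\rangle\big|\lesssim\|c\|\Big(\sqrt n\|f\|+\lambda_0\|\hat\beta\|+\frac{\lambda_0}{\sqrt n}\Big)+\|X^\top c\|\big(1+\sqrt n\|\hat\beta\|\big).\tag{4.5}$$

**Step 2 (A worst-case bound).** Applying (4.2) with $q=U_i$ yields a vector $\beta$ such that $f_0=X^\top\beta-A_i$ satisfies

$$\|\beta\|\lesssim n^{-1/2},\qquad\|f_0\|\lesssim\tau/\sqrt n.$$

Let $h=\hat\beta-\beta$, so that $f=f_0+X^\top h$. Take $c=h$ in (4.5). Use Lemma 4.3, the inequality $2\langle h,\hat\beta\rangle\ge\|h\|^2-\|\beta\|^2$, and AM–GM. The result is

$$\frac p4\|X^\top h\|^2+\frac{\lambda_*}2\|h\|^2\le\tilde O(\lambda_0)\Big(\|h\|^2+\frac1n\Big)+\frac{\lambda_*}2\|\beta\|^2.$$

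No hidden factor so far depends on $C_0$. Fix $C_0$ so that the factor $\tilde O(\lambda_0)$ is at most $\lambda_*/4$. Then $\|h\|,\|\hat\beta\|\lesssim n^{-1/2}$ and $\|f\|\lesssim\sqrt{\lambda_0/n}$. Substituting these into (4.5) gives, for all $c$,

$$|\langle X^\top c,\Omega f\rangle|\lesssim\lambda_0\|c\|/\sqrt n+\|X^\top c\|.\tag{4.6}$$

**Step 3 (Adapting to the spectrum).** The $k$th singular value of $L^J$ lies in $[\sigma_k/\sqrt2,\sigma_k]$. By Weyl's inequality, the $k$th singular value $s_k$ of $X$ differs from it by at most $\|WX-L^J\|\lesssim\tau$.

Call $k$ *strong* if $\sigma_k>\max\{\tau,5\|WX-L^J\|\}$. For strong $k$ we have $s_k\ge\sigma_k/2$, so $\lambda_0\le6\tau s_k$ by (4.1). For all other $k$ we have $s_k\lesssim\tau$.

Write $h=h_1+h_2$, where $h_2$ is the projection of $h$ onto the strong left singular vectors of $X$. Then

$$\|X^\top h_1\|\lesssim\tau/\sqrt n,\qquad\lambda_0\|h_2\|\le6\tau\|X^\top h_2\|.$$

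Take $c=h_2$ in (4.6) and apply Lemma 4.3. This gives

$$\|X^\top h_2\|^2\lesssim1+\|X^\top h_2\|\,\tau/\sqrt n.$$

Since $\tau\ge\sqrt n$, we conclude that $\|f\|\lesssim\tau/\sqrt n$.

**Step 4 (Averaging).** Let $z=\hat A_i-A_i=f+\Xi^\top\hat\beta$, which lies in $\mathcal V$. We have

$$\|z\|\lesssim\tau/\sqrt n+\sqrt{m/n}.$$

As $\psi\le n^{-1/2}+m^{-1/2}$, this proves the row-wise assertion. Let $\bar z$ be the mean of the entries of $z$. The definition of $\hat\theta_i$ gives the identity

$$\Big(\sum_j\omega_j\Big)(\hat\theta_i-\theta_i)=\langle\mathbf 1,\xi\rangle-\langle\omega-\pi,z-\bar z\mathbf 1\rangle-\bar p_i\langle P_i,f\rangle-\bar p_i\langle\Xi P_i,\hat\beta\rangle.$$

By Lemma 4.3, $\sum_j\omega_j\ge pm/2$ and the second term on the right is $\tilde O(\|z\|)$. The third term is at most $\eta_i\sqrt m\|f\|$ in absolute value. By Lemma 4.2, $\|\Xi P_i\|\lesssim\sqrt n\|P_i\|$, so the fourth is $\tilde O(\eta_i\sqrt m)$.

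Dividing by $\sum_j\omega_j$ proves (3.2). Finally, $|\langle\mathbf 1,\xi\rangle|\lesssim\sqrt m$ and $\eta_i\le1/p$, which gives (3.1). ∎

### 4.1 High-level Proof Sketch of Theorem 4.4

**Challenge.** The observed residual signal $B$ is a distorted copy of $\Delta$. It can have full rank, and its leading singular vectors need not be close to those of $\Delta$.

**Ideas.** Overlap still guarantees that $\langle\Delta,B\rangle$ is at least about $p\delta^2/2$, while $\|B\|_F\le\delta$. A matrix of bounded Frobenius norm has few large singular values. So its top $\mathrm{poly}(r/p)$ singular vectors together capture a fixed fraction of $\Delta$, and adding all of them to $W$ reduces $\delta$ geometrically.

**Noise.** To find these vectors through the noise, we consider a factor responsible for the correlation. If its singular value is not much larger than $\delta$, the residual Gram matrix $G$ detects it. If it is much larger, the current factor estimates already contain it. They then serve as instruments, and $H$ detects what remains.

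## 5 Conclusion

We determined, up to powers of $\Lambda$, the optimal error for a unit's average effect in a low-rank panel with unknown propensities. The cost of not knowing the propensities is the product $\eta_i\psi$ of a design term and a spectral term.

We have not optimized the powers of $\Lambda$, and they are too large for the stated tuning to be practical. Our proof also uses independence across units, so pooled adaptive policies remain open. A further question is the limiting distribution of an optimal estimator when $\eta_i$ is of constant order.

## References

- [AADS24] A. Abadie, A. Agarwal, R. Dwivedi, A. Shah. Doubly robust inference in causal latent factor models. arXiv:2402.11652.
- [ABD+21] S. Athey, M. Bayati, N. Doudchenko, G. Imbens, K. Khosravi. Matrix completion methods for causal panel data models. *JASA*, 2021.
- [ADSS23] A. Agarwal, M. Dahleh, D. Shah, D. Shen. Causal matrix completion. *COLT*, 2023.
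- [Ale26] A. Alexopoulos. Bias-robust causal inference for panel data. arXiv:2608.09837.
- [AWZ22] T. Armstrong, M. Weidner, A. Zeleneev. Robust estimation and inference in panels with interactive fixed effects. arXiv:2210.06639.
- [BN21] J. Bai, S. Ng. Matrix completion, counterfactuals, and factor analysis of missing data. *JASA*, 2021.
- [CG18] Y. Cheng, R. Ge. Non-convex matrix completion against a semi-random adversary. *COLT*, 2018.
- [CJN18] M. Cattaneo, M. Jansson, W. Newey. Inference in linear regression models with many covariates and heteroscedasticity. *JASA*, 2018.
- [CKL24] J. Choi, H. Kwon, Y. Liao. Inference for low-rank completion without sample splitting with application to treatment effect estimation. *J. Econometrics*, 2024.
- [CLC+21] C. Cai, G. Li, Y. Chi, H. V. Poor, Y. Chen. Subspace estimation from unbalanced and incomplete data matrices: $\ell_{2,\infty}$ statistical guarantees. *Ann. Statist.*, 2021.
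- [CZ18] T. T. Cai, A. Zhang. Rate-optimal perturbation bounds for singular subspaces with applications to high-dimensional statistics. *Ann. Statist.*, 2018.
- [DTT+22] R. Dwivedi, K. Tian, S. Tomkins, P. Klasnja, S. Murphy, D. Shah. Counterfactual inference in sequential experiments. arXiv:2202.06891.
- [DV04] J. Dunagan, S. Vempala. Optimal outlier removal in high-dimensional spaces. *JCSS*, 2004.
- [HRK69] H. O. Hartley, J. N. K. Rao, G. Kiefer. Variance estimation with one unit per stratum. *JASA*, 1969.
- [KHS+15] P. Klasnja et al. Microrandomized trials: an experimental design for developing just-in-time adaptive interventions. *Health Psychology*, 2015.
- [KLL+23] J. Kelner, J. Li, A. Liu, A. Sidford, K. Tian. Matrix completion in almost-verification time. *FOCS*, 2023.
- [KLL+24] J. Kelner, J. Li, A. Liu, A. Sidford, K. Tian. Semi-random matrix completion via flow-based adaptive reweighting. *NeurIPS*, 2024.
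- [LW12] P.-L. Loh, M. Wainwright. High-dimensional regression with noisy and missing data: provable guarantees with nonconvexity. *Ann. Statist.*, 2012.
- [MTVZ26] A. Mehrotra, P. Tran, V. H. Vu, M. Zampetakis. Improved guarantees for heterogeneous treatment-effect estimation via matrix completion. arXiv:2605.30319.
- [RRZ94] J. Robins, A. Rotnitzky, L. P. Zhao. Estimation of regression coefficients when some regressors are not always observed. *JASA*, 1994.
- [RV13] M. Rudelson, R. Vershynin. Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.*, 2013.
- [Tal96] M. Talagrand. A new look at independence. *Ann. Probab.*, 1996.
- [Tro12] J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.
- [ZCW22] A. Zhang, T. T. Cai, Y. Wu. Heteroskedastic PCA: algorithm, optimality, and applications. *Ann. Statist.*, 2022.
- [ZWS22] Z. Zhu, T. Wang, R. Samworth. High-dimensional principal component analysis with heterogeneous missingness. *JRSS B*, 2022.

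## A Additional Discussion and Preliminaries

### A.1 Additional Remarks

**Remark A.1 (Row scaling can be inconsistent).** Let $m=n$ be even, and let $v$ be the indicator of the first $m/2$ times. Take $A(0)=A(1)=\mathbf 1v^\top$ with no noise. Treat unit 1 with probability $3/4$ in the first half and $1/4$ in the second, and treat all other units with probability $1/2$.

The assumptions of [MTVZ26] hold for large $n$, with $r=1$ and $\|P(a)\|_{\rm op}=\sqrt n/2$. Their Corollary 3.3 then asserts a normalized row-wise error of $\tilde O(n^{-1/2})$.

With probability tending to one, each row-scaled matrix is within $O(\sqrt{n\log n})$ of $\mathbf 1v^\top$ in operator norm. Their algorithm therefore keeps one component, whose right singular vector is $v/\|v\|+o(1)$. Projecting the first row onto it gives $\frac32v+o(\sqrt n)$ for $a=1$ and $\frac12v+o(\sqrt n)$ for $a=0$. Their estimate of $\mathrm{Avg}_1([m])$ thus tends to $1/2$, although $M=0$. This example does not affect their row-homogeneous case.

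**Remark A.2 (Overlap).** A lower bound on the average propensities $\bar p_i(a)$ cannot replace overlap. With $v$ as above, let $A(1)=uv^\top$ and never treat unit 1 in the first half. The data then carry no information about $u_1$.

### A.2 Some Classical Results

Besides the inequalities of Weyl, Azuma–Hoeffding and Pinsker, we use the following. Throughout, $x\ge1$.

- **Hanson–Wright [RV13].** If $e$ has independent centered coordinates in $[-2,2]$, then $e^\top\Psi e-\mathbb Ee^\top\Psi e$ has sub-exponential norm $O(\|\Psi\|_F)$.
- **Bernstein.** A sum of $m$ martingale differences with conditional sub-exponential norms at most $s$ is $O(s(\sqrt{mx}+x))$ with probability at least $1-2e^{-x}$.
- **Matrix Chernoff [Tro12].** Suppose independent positive semidefinite $d\times d$ matrices have norms at most $\alpha$ and expected sum $pI$. Their sum is $\succeq(p/2)I$ with probability at least $1-de^{-p/(8\alpha)}$.
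- **Convex concentration [Tal96].** If $g\ge0$ is a convex $s$-Lipschitz function of independent $[0,1]$-valued variables, then $|g-(\mathbb Eg^2)^{1/2}|=O(s\sqrt x)$ with probability at least $1-4e^{-x}$.

## B Learning the Subspace: Proof of Theorem 4.4

We need one more lemma, proved in Appendix C.4.

**Lemma B.1 (Design).** *With probability at least $1-e^{-n}$, every frame in $\mathcal W$ satisfies*

$$\langle\Delta,B\rangle\ge\tfrac p2\delta^2-\tilde O(n),\qquad\|WX-L^J\|_F\le3\delta/\sqrt p+\tilde O(\tau).$$

Work on this event and that of Lemma 4.2, whose proof also gives failure probability at most $e^{-n}$. Consider a round that starts with $\delta\ge\Lambda^{C_1}\tau$, and put

$$\varrho=\tau/\delta+n^{-1/2}.$$

The hidden factors in Steps 1–4 do not depend on $C_1$ or $C$. By taking these constants large, we can make each quantity $\tilde O(\varrho)$ smaller than any fixed power of $1/\Lambda$.

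**Step 1 (A criterion for progress).** Let $\Psi$ be one of the matrices in the Grow step, with selected singular vectors $\hat U$. Suppose that for some $\Psi_0$ and $s>0$,

$$\|\Psi_0\|_F\le s,\qquad\|\Psi-\Psi_0\|\le\epsilon s,\qquad\|\Delta^\top\Psi_0\|\ge5\epsilon s\delta.\tag{B.1}$$

Then $\|\Psi\|\le2s$, and the $(k_*+1)$st singular value of $\Psi$ is at most $2\epsilon s$. Hence

$$4\epsilon s\delta\le\|\Delta^\top\Psi\|\le2s\|\Delta^\top\hat U\|+2\epsilon s\delta,$$

so $\|\hat U^\top\Delta\|_F\ge\epsilon\delta$. The span of $W^+$ contains both $W$ and $\hat U$. Therefore

$$\|(I-W^+W^{+\top})A^J\|_F\le\|(I-\hat U\hat U^\top)\Delta\|_F\le(1-\epsilon^2/2)\delta.\tag{B.2}$$

Steps 2–4 verify (B.1).

**Step 2 (Choosing a factor).** Let $v_k$ be the right singular vectors of $L$. We have $\|\Delta(I-\sum_kv_kv_k^\top)\|_F\le\|Z\|_F\le\tau$. By Lemma B.1,

$$\sum_k\langle\Delta v_k,Bv_k\rangle\ge\tfrac p2\delta^2-\tilde O(n)-\tau\delta\ge\tfrac p4\delta^2.$$

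So some singular triple $(\sigma,u,v)$ of $L$ satisfies

$$\langle g,Bv\rangle\ge\gamma\delta^2,\qquad\text{where }g=\Delta v=(I-WW^\top)(\sigma u^J+Z^Jv).\tag{B.3}$$

It follows that $\gamma\delta\le\|g\|\le\min\{\delta,\sigma+\tau\}$. In particular $\sigma>\tau$, and (4.1) gives $\lambda_0\le3\sigma\tau$.

**Step 3 (A weak factor).** Suppose $\sigma\le12\delta/(\gamma\sqrt p)$. Use (4.3) with $\Omega'=I$, and take

$$\Psi=G,\qquad\Psi_0=BB^\top-K_{11},\qquad s=3\delta^2.$$

The first condition of (B.1) follows from (4.4). The second follows from Lemma 4.2, because

$$\|G-\Psi_0\|\le2\|NB^\top\|+\|Q\|\lesssim\sqrt n\,\delta+\lambda_0\lesssim\tau\delta\le\varrho\delta^2.$$

For the third, note that $R_jg=\sigma R_ju+R_jZv$. The projection $O_j-R_j$ has diagonal entries at most $2\alpha/p$. Hence

$$\|R_jg\|_\infty\le\sigma\big(\mu/\sqrt n+\sqrt{2\alpha/p}\big)+\tau\lesssim\varrho\delta.$$

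By (B.3) and Lemma 4.1(2),

$$g^\top\Psi_0g\ge\gamma^2\delta^4-2\delta^2\max_j\|R_jg\|_\infty^2\ge\gamma^2\delta^4/2.$$

Also $g^\top\Psi_0g=v^\top\Delta^\top\Psi_0g\le\delta\|\Delta^\top\Psi_0\|$. So $\|\Delta^\top\Psi_0\|\ge\gamma^2\delta^3/2=5\epsilon s\delta$.

**Step 4 (A strong factor).** Suppose $\sigma>12\delta/(\gamma\sqrt p)$. Lemma B.1 gives $\|WX-L^J\|\le4\delta/\sqrt p$. Applying (4.2) with $q=U^\top u/\sigma$ yields $c$ with

$$\|c\|\le\sqrt2/\sigma,\qquad\|X^\top c-v\|\le\gamma/2.$$

In particular $d\ge1$. By (B.3), $g^\top BX^\top c\ge\gamma\delta^2/2$.

Since $1\le\sigma^2\le4nm$, the algorithm's grid contains some $\lambda\in[\sigma^2,2\sigma^2]$. By (4.3), (4.4), Lemma 4.2 and AM–GM, every $c'$ satisfies

$$|c'^\top(\Gamma-XX^\top)c'|\le\tfrac12\|X^\top c'\|^2+\tilde O\big(\lambda_0+\sqrt n\,\delta+\delta^2/n\big)\|c'\|^2.$$

The last coefficient is $\tilde O(\varrho\sigma^2)\le\lambda/2$. Thus $\Sigma=\Gamma+\lambda I$ satisfies

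$$\tfrac12(XX^\top+\lambda I)\preceq\Sigma\preceq\tfrac32(XX^\top+\lambda I).$$

Consequently $\|X^\top\Sigma^{-1/2}\|\le\sqrt2$, $\|\Sigma^{-1/2}\|\le\sqrt2/\sigma$ and $\|\Sigma^{1/2}c\|\le3$. Take

$$\Psi=H\Sigma^{-1/2},\qquad\Psi_0=BX^\top\Sigma^{-1/2},\qquad s=2\delta.$$

The first condition of (B.1) is immediate. For the second, write $H-BX^\top=NX^\top+B\Xi^\top+Q_{12}-K_{12}$. Lemma 4.2 and (4.4) give

$$\|\Psi-\Psi_0\|\lesssim\sqrt n+\frac{\sqrt n\,\delta+\lambda_0+\delta^2/\sqrt n}\sigma\lesssim\tau+\frac\delta{\sqrt n}=\varrho\delta.$$

For the third, $v^\top\Delta^\top\Psi_0\Sigma^{1/2}c\ge\gamma\delta^2/2$. So $\|\Delta^\top\Psi_0\|\ge\gamma\delta^2/6\ge5\epsilon s\delta$.

**Step 5 (Iteration).** Growing never increases the residual. By (B.2) and Lemma 4.1, the residual sizes in successive rounds obey

$$\delta_{t+1}\le\max\{(1-\epsilon^2/2)\delta_t,\ \Lambda^{C_1}\tau\}+1/n.$$

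Since $\delta_0\le\sqrt{nm}$ and $\ell/\epsilon^2\le t_*\le n$, we get $\delta_{t_*}\le\Lambda^{C_1}\tau+1$. The bound on $\|WX-L^J\|_F$ follows from Lemma B.1. ∎

## C Proofs of the Technical Lemmas

### C.1 Frames (Proof of Lemma 4.1)

Each round adds at most $k_*(\ell+2)$ columns, all supported on $J$. So $d\le d_*$. A frame is determined by $J$ and the final rounded matrix $V$. Hence $|\mathcal W|\le2^n(d_*+1)(3/\nu)^{nd_*}$, and $\log|\mathcal W|\lesssim n$.

For $s\ge\nu$ we have $s^{-2}\le2/(s^2+\nu^2)$. At the end of trimming, therefore,

$$\|W_k\|^2\le2V_k^\top(\nu^2I+V^\top V)^{-1}V_k\le\alpha.$$

Each removal multiplies $\det(\nu^2I+V^\top V)$ by at most $1-\alpha/2$. This determinant starts at most $2^{d_*}$ and stays at least $\nu^{2d_*}$. So a round removes at most $12d_*\ell/\alpha$ units, and all rounds together remove at most $n/(4\mu^2)$. Counting unit $i$, at most $n/(2\mu^2)$ units lie outside $J$. Incoherence now gives $(U^J)^\top U^J\succeq I/2$.

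Let $(J',W')$ be the frame after a Trim step. Rounding and thresholding give

$$\|(I-W'W'^\top)(W^+)^{J'}\|\le(n+1)\nu.$$

Restrict the identity $A^J=W^+W^{+\top}A^J+(I-W^+W^{+\top})A^J$ to $J'$ and project off $W'$. The first summand contributes at most $(n+1)\nu\sqrt{nm}\le1/n$ in Frobenius norm. This proves the claim about trimming.

For part 2, work on the support of $O_j$. There $R_j=I-\Pi$ for a projection $\Pi$ with $\Pi_{kk}\le2\alpha/p$, and

$$R_j\circ R_j=I-2\,\mathrm{Diag}(\Pi_{kk})+\Pi\circ\Pi.$$

Since $\sum_l\Pi_{kl}^2=\Pi_{kk}$, the symmetric matrix $I-R_j\circ R_j$ has absolute row sums at most $6\alpha/p\le1/2$. So $(R_j\circ R_j)^{-1}$ exists and has norm at most 2 on both $\ell_1$ and $\ell_2$. This gives the two norm bounds. The identity $\mathrm{diag}(R_j\mathrm{Diag}(z)R_j)=(R_j\circ R_j)z$ shows that diagonal matrices are fixed. ∎

### C.2 Donor Noise (Proof of Lemma 4.2)

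Condition on $\mathcal F_{im}$. This fixes $\Omega$ and $P_i$ and does not change the law of the donors. Fix a frame and unit vectors $u,u'$ of the appropriate dimensions.

Given the donors' past and their assignments at time $j$, the objects $T_j$, $\mathcal D_j$ and $\Phi_{\cdot j}$ are fixed. The coordinates of $e_j$ are then independent and centered, and each lies in an interval of length 2.

*First bound.* Put $\chi=\sum_j\Omega'_{jj}\langle T_ju',e_j\rangle\langle\Phi_{\cdot j},u\rangle$. Iterating Hoeffding's lemma gives, for every real $t$,

$$\mathbb E\exp\big(t\chi-t^2\|\Phi^\top u\|^2/p\big)\le1.$$

So for fixed $t>0$, with probability at least $1-2e^{-x}$,

$$|\chi|\le t\|\Phi^\top u\|^2/p+x/t.$$

The norm of $\Phi$ is at most polynomial in $nm$. A union bound over $t=2^{-l}\sqrt x$, for $0\le l\le O(\ell)$, gives $|\chi|\lesssim\sqrt x(\|\Phi^\top u\|+1)$.

*Second bound.* The expression $u^\top T_j^\top[e_je_j^\top-\mathcal D_j(e_je_j^\top)]T_ju'$ is a quadratic form in $e_j$ whose matrix has Frobenius norm at most $6/p$. Its conditional mean is zero, because $\mathcal D_j$ fixes the diagonal covariance matrix of $e_j$. By Hanson–Wright and Bernstein, these terms contribute $O((\sqrt{mx}+x)/p)$ to $u^\top Qu'$.

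The expression $u^\top T_j^\top\mathcal D_j(b_je_j^\top)T_ju'$ is a linear form in $e_j$ of norm at most $4\|\Delta_{\cdot j}\|/p$. By Hoeffding's lemma, these terms contribute $O(\delta\sqrt x/p)$. Each of the two estimates fails with probability at most $2e^{-x}$.

*Third bound.* The quadratic form $\|F_j^\top e_j\|^2$ has conditional mean and sub-exponential norm $O(d_*/p)$. So $\|\Xi\|_F^2\lesssim m+x$ with probability at least $1-2e^{-x}$.

Take a union bound over $\mathcal W$, both choices of $\Omega'$, and $(nm)^{-O(1)}$-nets for $u$ and $u'$. The spheres have dimension $O(n)$, so some $x\lesssim n$ makes the total failure probability at most $e^{-n}$. All matrices involved have norms polynomial in $nm$, so passing from the nets to the spheres adds at most 1 to each bound. Homogeneity completes the proof. ∎

### C.3 Target Noise (Proof of Lemma 4.3)

Steps 1 and 2 of the algorithm do not use row $i$. Conditioning on the other rows therefore fixes $\mathcal V$, which has dimension $\tilde O(1)$.

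The sequences $\xi_j$ and $\omega_j-\pi_j$ remain bounded martingale differences. Apply Azuma–Hoeffding to each vector in an orthonormal basis of $\mathcal V$. This proves the first bound.

For the second, take $z=(X^\top c)\circ(X^\top c)\in\mathcal V$. Since $\|X_{\cdot j}\|^2\le2n/p$, we have $\|z\|\lesssim\sqrt n\|c\|\|X^\top c\|$. Hence

$$\|\Omega X^\top c\|^2=\langle\omega,z\rangle\ge p\|X^\top c\|^2-\tilde O(\sqrt n)\|c\|\|X^\top c\|,$$

and AM–GM finishes the proof. ∎

### C.4 The Design (Proof of Lemma B.1)

Using auxiliary randomness, retain each observed entry with probability $p/p_{kj}$. The resulting mask $D'\le D(a)$ has independent Bernoulli$(p)$ entries. Let $O'_j=\mathrm{Diag}(D'_{\cdot j})$.

Fix a frame, and let $x=\log|\mathcal W|+2n\lesssim n$. Call $j$ *exceptional* if $W^\top O'_jW\not\succeq(p/2)I$. Every bad time is exceptional. By matrix Chernoff and independence, the probability of at least $s$ exceptional times is at most

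$$\big(md_*e^{-p/(8\alpha)}\big)^s\le e^{-sp/(16\alpha)}.$$

Take $s=\lceil16\alpha x/p\rceil\lesssim1$. Then, with probability at least $1-e^{-x}$, there are only $\tilde O(1)$ exceptional times.

At a good time, $X_{\cdot j}-W^\top A_{\cdot j}=F_j^\top\Delta_{\cdot j}$. At a bad time, this difference has norm at most $\sqrt n$. Therefore

$$\|X-W^\top A\|_F\le\sqrt{2/p}\,\delta+\tilde O(\sqrt n).$$

The identity $WX-L^J=W(X-W^\top A)-\Delta+Z^J$ now gives the second claim.

For the first claim, consider a time $j$ that is not exceptional. Then

$$\|b_j\|^2=\min_c\|O_j(\Delta_{\cdot j}-Wc)\|^2\ge\min_c\|O'_j(\Delta_{\cdot j}-Wc)\|^2\ge\|O'_j\Delta_{\cdot j}\|^2-\frac2p\|W^\top O'_j\Delta_{\cdot j}\|^2.$$

Put $g_1=\|D'\circ\Delta\|_F$ and $g_2=\|W^\top(D'\circ\Delta)\|_F$. Sum over $j$, using $\|\Delta_{\cdot j}\|^2\le n$ at exceptional times, to get

$$\langle\Delta,B\rangle=\|B\|_F^2\ge g_1^2-\tfrac2pg_2^2-\tilde O(n).$$

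Both $g_1$ and $g_2$ are convex in $D'$, with Lipschitz constant at most $\max_{k,j}|\Delta_{kj}|\le1+\sqrt{\alpha n}\lesssim1$. We have $\mathbb Eg_1^2=p\delta^2$. Since $W^\top\Delta=0$, we also have $\mathbb Eg_2^2\le\alpha\delta^2$. By convex concentration, with probability at least $1-8e^{-x}$,

$$g_1\ge\sqrt p\,\delta-\tilde O(\sqrt n),\qquad g_2\le\sqrt\alpha\,\delta+\tilde O(\sqrt n).$$

So $\langle\Delta,B\rangle\ge(3p/4-4\alpha/p)\delta^2-\tilde O(n)$. As $\alpha\le p^2/16$, a union bound over $\mathcal W$ completes the proof. ∎

## D Proofs of the Lower Bounds

### D.1 Proof of Theorem 3.3

We use the fact that a random sign with mean $t$ has Kullback–Leibler divergence between $t^2/2$ and $t^2$ from a fair sign.

Let $n'=\lfloor n/r\rfloor$, $m'=\lfloor m/r\rfloor$ and $s_k=\sigma_k/\sqrt{n'm'}\le1/2$. Let $A(1)$ consist of $r$ blocks of size $n'\times m'$ on disjoint rows and columns, and be zero elsewhere. Block $k$ has all entries equal to $s_k$.

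We modify one block, which we place so that it contains unit 1. Given signs $v_j$ and $t\in[0,s_k]$, its entries become $tv_j$ in row 1 and $s_kv_j$ in its other rows. The block still has rank one, and its singular value lies in $[\sigma_k/\sqrt2,\sigma_k]$. Both incoherence parameters are at most $2\sqrt r$.

**Step 1 (The term $m^{-1/2}$).** Modify block 1, with all $v_j=1$ and all propensities $1/2$. Compare $t=0$ with $t=1/(4\sqrt{m'})$. The latter is at most $s_1$ because $\sigma_1\ge\sqrt n$.

The divergence between the two experiments is at most $m't^2=1/16$. Their estimands differ by $tm'/m\ge1/(4\sqrt{2rm})$. By Pinsker's inequality, any estimator errs by at least half this amount, with probability at least $1/3$, on one of them.

**Step 2 (The confounding term).** Modify the block $k$ that attains the maximum in the theorem, and call this maximum $\psi_0$. Put $\eta'=\eta/2$. In the columns of this block, draw the $v_j$ independently with mean $\eta'$, and set

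$$p_{1j}(1)=(1-\eta'v_j)/2.$$

All other propensities are $1/2$. Every realization lies in $\mathcal P(\sigma,\eta)$, since $\eta_1\le(\eta'/2)/(3/8)\le\eta$. We compare the two mixtures with

$$t=0\qquad\text{and}\qquad t=\min\{s_k,1/(8\sigma_k)\}\ge\psi_0/8.$$

Under either mixture the columns are independent. In a column $j$ of the block, $t$ affects only the law of $Y_{1j}$, and only when $D_{1j}=1$. Condition on $D_{1j}=1$. Then $v_j$ is a fair sign, because both values have joint probability $(1-\eta'^2)/4$ with this event.

Let $\mathcal O$ be the other units' data in this column, and let $\bar v=\mathbb E[v_j\mid\mathcal O]$ under this conditioning. The mutual information satisfies

$$\tfrac12\mathbb E\bar v^2\le I(v_j;\mathcal O)\le n's_k^2.$$

The lower bound compares the posterior of $v_j$ with a fair sign. The upper bound compares the law of $\mathcal O$ given $v_j$ with independent fair coins.

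Given $\mathcal O$, the outcome $Y_{1j}$ is a sign with mean $t\bar v$. So the total divergence between the mixtures is at most

$$m't^2\,\mathbb E\bar v^2\le2t^2\sigma_k^2\le1/32.$$

Their total variation distance is therefore at most $1/8$.

The estimand is $0$ in the first mixture and $(t/m)\sum_jv_j$ in the second. Suppose $\eta'^2m'\ge32$. By Chebyshev's inequality, the second estimand is at least $t\eta'm'/(2m)$ with probability at least $7/8$. Under one of the mixtures, and hence on one of its experiments, the error is then at least

$$\frac{t\eta'm'}{4m}\ge\frac{\eta\psi_0}{128r}$$

with probability at least $3/8$.

If $\eta'^2m'<32$, then $\eta\psi_0/r=O((rm)^{-1/2})$, and Step 1 already gives this term. Taking the larger of the two bounds proves the theorem. ∎

### D.2 Proof of Proposition 3.6

Set $p_{ij}(1)=1/2+z_{ij}/4$ with $z_{ij}\in\{\pm1\}$. Draw the pairs $(v_j,z_{\cdot j})$ independently from one of the two distributions

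$$\Pr\nolimits_\pm(v,z)=2^{-n-1}\Big(1\pm3^{-n}v\prod_{i=1}^n(1-2z_i)\Big).$$

For a fair sign $z$ we have $\mathbb E[(1-2z)(1/2+z/4)]=0$. So the $\pm$ term contributes nothing to the probability of any observed column in which some unit is treated. If no unit is treated, $v_j$ is unobserved, and the term cancels on summing over $v_j$. The data therefore have the same law under both priors.

On the other hand, $\mathbb E_\pm v_j=\pm3^{-n}$. By Chebyshev's inequality, the estimand is within $3^{-n}/2$ of this mean with probability at least $7/8$. Under one of the priors, the estimate is zero or has the opposite sign to this mean with probability at least $1/2$. Its error is then at least $3^{-n}/2$ with probability at least $3/8$. ∎
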